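# A Cascaded Frequent Directions Algorithm with a Nearly Optimal Number of Row Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a sketch with $\ell$ rows of an $n\times d$ matrix $A$, the covariance error of frequent directions (FD) decays like $1/\ell$, while that of a random embedding decays like $1/\sqrt\ell$. A sparse embedding, however, is formed and orthogonalized in only $O(\mathrm{nnz}(A)+d\ell^2)$ flops. Known input-sparsity algorithms with the rate $1/\ell$ add about $d\ell^3$ flops in classical arithmetic.

We give a randomized one-pass algorithm that uses $\tilde O(\mathrm{nnz}(A)+d\ell^2)$ flops and $\tilde O(d\ell)$ memory. For all ranks $k\le\ell$ at once, it meets the FD bound on $\big|\|Ax\|^2-\|Bx\|^2\big|$ up to a factor close to one, a relative term $(k/\ell)\|Ax\|^2$, and an additive tolerance that enters the cost logarithmically. A variant removes the relative term for a prescribed $k$, losing constant factors and using $O(k\,\mathrm{nnz}(A)+nk^2)$ more flops.

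We also prove that no algorithm building its sketch by row operations can improve either operation count by more than logarithmic factors, for $k$ at most of order $\ell/\log\ell$.

## 1 Introduction

A common way to approximate a large matrix $A\in\mathbb R^{n\times d}$ by one of rank $k$ is to compute a sketch $B\in\mathbb R^{\ell\times d}$ and project onto its leading right singular vectors. The result is good when $B^TB$ is close to $C=A^TA$. Throughout, $A_k$ is the best rank-$k$ approximation of $A$ and $\tau_k=\|A-A_k\|_F$.

Frequent directions [2, 3] guarantees, for $k\le\ell/2$ and every unit vector $x$,
$$\big|\|Ax\|^2-\|Bx\|^2\big|=O(\tau_k^2/\ell),$$
but it takes $O(nd\ell)$ flops. Sparse subspace embedding (SpEmb) [4] takes $O(\mathrm{nnz}(A))$ flops, plus $O(d\ell^2)$ to factorize the sketch. However, even a dense Gaussian sketch only guarantees an error of order
$$\sqrt{k/\ell}\,\big(\|Ax\|^2+\tau_k^2/k\big);\tag{1}$$
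see [5].

Teng and Chu [1] asked for a method with the accuracy of FD and the cost of SpEmb. Their algorithm SpFD embeds $A$ into $q\ell$ rows and runs FD on the result, in $O(\mathrm{nnz}(A)+qd\ell^2)$ flops. The parameter $q$ trades embedding error against FD work. For the embedding error to fall to $\|A\|_F^2/\ell$, the standard bounds need $q\approx\ell$, and FD then costs $d\ell^3$. The same term appears in Huang's algorithms [7].

*Can the rate $1/\ell$ be reached for the price of reading the input and factorizing a single $\ell\times d$ matrix?* We show that it can, up to logarithmic factors. In place of one intermediate sketch size, we run copies of FD of sizes $2,4,\dots,\ell$. Each copy hands a random sample of what it discards to the next. Our results are as follows.

- **Theorem 1** replaces the factor $\sqrt{k/\ell}$ in (1) by its square $k/\ell$, for all $k\le\ell/2$ at once, in one pass and $\tilde O(\mathrm{nnz}(A)+d\ell^2)$ flops.
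- **Theorem 2** gives the purely additive error $O(\tau_k^2/\ell)$ for a prescribed $k$, in $O(k\,\mathrm{nnz}(A)+nk^2)+\tilde O(d\ell^2)$ flops.
- **Theorem 3** shows that these guarantees need $\Omega(\ell^2/\log\ell)$ and $\Omega(nk/\log n)$ row operations respectively. The first bound is for $k\lesssim\ell/\log\ell$ and the second for $n\gtrsim\ell\log n$.

Both algorithms are randomized and assume an input fixed in advance. Their bounds have $\tau_k^2+\theta$ in place of $\tau_k^2$, where the tolerance $\theta>0$ affects the cost only logarithmically.

Section 2 reviews earlier work. Section 3 presents and analyzes the algorithm, and Section 4 proves the lower bound. Section 5 applies the results to low rank approximation, and Section 6 concludes.

## 2 Related Work

We use exact arithmetic without fast matrix multiplication. As in [1], the SVD of an $O(r)\times d$ matrix costs $O(dr^2)$ flops. The rows of $A$ are $a_1,\dots,a_n\in\mathbb R^d$, and $C_t=\sum_{i\le t}a_ia_i^T$. The *Gram matrix* of a collection of rows $x$ is $\sum xx^T$.

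### 2.1 Frequent Directions (FD)

We state FD so that the part it usually discards becomes an output.

**Algorithm 1: FD of size $r$.** Append incoming rows to a buffer. Whenever the buffer has $2r$ rows:

1. Compute its singular values $s_1\ge\dots\ge s_{2r}$, padded with zeros if necessary, and its right singular vectors $v_h$. Set $\delta=s_{r+1}^2$.
2. Keep the $r$ rows $\sqrt{s_h^2-\delta}\,v_h$, $h\le r$.
3. *Release* the nonzero rows among $\min(s_h,\sqrt\delta)\,v_h$, $h\le2r$.

Each received row accounts for $O(dr)$ flops and at most two released rows. The next lemma is the standard analysis [2, 3].

**Lemma 1.** *Let $G$, $H$ and $D$ be the Gram matrices of the received, kept and released rows. Then $G=H+D$. For every orthogonal projection $P$ of rank at most $j\le r$,*
$$\|D\|_2\le\sum\delta\le\frac{\operatorname{tr}((I-P)G)}{r+1-j}.$$

*Proof.* Each step splits the Gram matrix of the buffer exactly. The part $D'$ released in a step has norm $\delta$, and at least $r+1$ of its eigenvalues equal $\delta$ when $\delta>0$. Hence $\operatorname{tr}((I-P)D')\ge(r+1-j)\delta$. Sum over the steps and use $D\preceq G$. ∎

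### 2.2 Randomized Accelerations

Sparse FD [6] and AeroSketch [8] replace the SVD by subspace iteration. Huang [7] splits off a part of rank $O(k)$, samples the remaining rows, and applies FD. This gives error $O(\tau_k^2/\ell)$ with $O(d\ell)$ memory. It takes $O(ndk)+\tilde O(d\ell^3)$ flops for dense input and $\tilde O(k\,\mathrm{nnz}(A)+nk^3+d\ell^3)$ flops for sparse input. Huang also shows that substantially improving the leading term would speed up matrix multiplication. This is the closest earlier work, and Theorem 2 uses its splitting.

Several other ingredients are known. Random sampling of singular directions appears in [12]. Hierarchies of growing summaries with zero-mean errors appear in quantile sketching [13] and distribution compression [14]. Our sampling scores are built from online ridge leverage scores [9, 10], estimated by refreshed Gaussian probes as in [11]. What is new here is the cascade of FD sketches, its analysis at all ranks at once, and the matching lower bound.

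We use the matrix Bernstein inequality [15] in the following form. Suppose fixed vectors $y\in\mathbb R^d$ are kept independently with probabilities $p_y$, with indicators $\xi_y$, and that $\|y\|^2\le bp_y$ whenever $p_y<1$. Then, with probability at least $1-2de^{-u}$,
$$\Big\|\sum_y\Big(\frac{\xi_y}{p_y}-1\Big)yy^T\Big\|_2\le\sqrt{2ub\,\Big\|\sum_yyy^T\Big\|_2}+ub.\tag{2}$$
With $d=1$, this applies to sums of nonnegative numbers.

## 3 Cascaded Frequent Directions (CaFD)

Suppose $\|A\|_F=1$. The rows released by FD of size $r$ have a Gram matrix of norm at most $1/r$. Sampling $m$ of them therefore causes an error of about $1/\sqrt{rm}$, so $m\approx\ell^2/r$ is enough. FD of size $2r$ processes this sample in about $mdr=d\ell^2$ flops, whatever $r$ is. We repeat this until the size reaches $\ell$.

Fix $2\le\ell\le d$, $\gamma\in(0,1]$, $\beta\in(0,1)$ and $\theta>0$. The algorithm is given $n$ (an upper bound suffices) and a number $\Gamma\ge2+\|A\|_F^2/\theta$. Put
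$$L=\ln(nd\,\Gamma/\beta).$$
The notation $\tilde O$ hides fixed powers of $L$. *With high probability* means with failure probability $e^{-cL}$ for a suitably large constant $c$. We use polynomially many such events in $ndL$, so all of them hold with probability at least $1-\beta$.

Let $r_0=1$; only Theorem 2 uses another integer $r_0<\ell$. Let $J=\lceil\log_2(\ell/r_0)\rceil$. Set $r_i=2^ir_0$ for $i<J$ and $r_J=\ell$. Finally let $K=c_1(JL/\gamma)^2$, where $c_1$ is a large absolute constant.

**Algorithm 2: CaFD.** Level $0$ releases each nonzero input row as it arrives. For $1\le i\le J$, level $i$ is Algorithm 1 of size $r_i$.

1. When a level $i<J$ releases a row $x$, compute a score $\psi(x)$ and set
$$p(x)=\min\{1,\ K\ell^2\psi(x)/r_i\}.$$
If the score is zero, set $p(x)=1$. With probability $p(x)$, send $x/\sqrt{p(x)}$ to level $i+1$, which processes it at once.
2. At the end of the stream, send all rows left in the lower buffers to level $J$.
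3. Pad the buffer of level $J$ with zero rows, perform one more step, and output the $\ell$ kept rows as $B$.

The buffers and pending rows occupy $O(d\ell)$ memory. We use two kinds of scores. Time $t$ is the period in which $a_t$ is processed.

**Norm scores.** At time $t$, set $\psi(x)=x^T\Psi_tx$, where $\Psi_t=I/(\theta+\operatorname{tr}C_t)$.

**Ridge scores.** Use the $O(L)$ scales $\lambda=2^h\theta/\ell$, where $0\le h\le\lceil\log_2(\ell\Gamma)\rceil$. Each scale keeps a row sample $F$, initially empty, and a counter $s_\lambda$, initially $1$. A *probe* is a matrix
$$Y=\Omega\begin{bmatrix}F\\ \sqrt\lambda I\end{bmatrix}(F^TF+\lambda I)^{-1},$$
where $\Omega$ has $m=\lceil c_2L\rceil$ rows of independent $\mathcal N(0,1/m)$ entries and $c_2$ is a large constant. The probe's *estimate* for $x$ is $3\|Yx\|^2$. Each scale has one probe for itself and an independent probe for each level. All of its probes are redrawn whenever $F$ changes.

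When $a_t$ arrives, each active scale does the following before the cascade sees the row.

1. Let $\hat g$ be the estimate for $a_t$ from the scale's own probe. Add $\hat z=\hat g/(1+\hat g)$ to $s_\lambda$.
2. If $s_\lambda>40\ell L$, deactivate the scale permanently. Otherwise append $a_t/\sqrt\pi$ to $F$ with probability $\pi=\min(1,c_2L\hat z)$.

The score of a row released by level $i$ is the sum, over active scales, of its estimate from the probe of level $i$ divided by $s_\lambda$. This score approximates $x^T\Psi_tx$, where
$$\Psi_t=\sum_{\lambda\text{ active}}\frac{(C_t+\lambda I)^{-1}}{s_\lambda}$$
is evaluated at time $t$.

For both kinds of scores, $\Psi_t$ is independent of the coins tossed in Algorithm 2. The rows released by level $i$, and their scores, do not depend on the coins of level $i$ or of higher levels. We may therefore apply (2) to each level after conditioning on the scoring randomness and on the lower levels.

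### 3.1 Main Theorem

We first establish the properties of the scores, and then bound the cost and the error of the cascade.

**Lemma 2.** *With high probability, both kinds of scores satisfy the following.*

*(i) $\Psi_1\succeq\dots\succeq\Psi_n$ and $\sum_ta_t^T\Psi_ta_t=O(L^2)$.*

*(ii) Every score computed at time $t$ lies in $[x^T\Psi_tx,\ 9x^T\Psi_tx]$.*

*Ridge scores also satisfy the following.*

*(iii) For each $1\le j\le\ell$, with $T=\tau_j^2+\theta$, some scale $\lambda\in(T/(2j),\,T/j]$ satisfies*
$$\Psi_n\succeq\frac{(C+\lambda I)^{-1}}{40jL}.$$

*(iv) They are maintained with $\tilde O(d\ell)$ memory and $\tilde O(\mathrm{nnz}(A)+d\ell^2)$ flops. One score costs $\tilde O(\mathrm{nnz}(x))$ flops.*

*Proof.* For norm scores, (ii) and monotonicity are immediate, and the sum in (i) is at most $\ln\Gamma$.

For ridge scores, fix a scale and put
$$g_t=a_t^T(C_{t-1}+\lambda I)^{-1}a_t,\qquad z_t=a_t^T(C_t+\lambda I)^{-1}a_t=\frac{g_t}{1+g_t}.$$
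We claim that, while the scale is active,
$$\tfrac12(C_t+\lambda I)\preceq F^TF+\lambda I\preceq\tfrac32(C_t+\lambda I).\tag{3}$$

For a vector $x$ independent of a probe, $\|Yx\|^2$ is $x^T(F^TF+\lambda I)^{-1}x$ times a $\chi_m^2/m$ variable. This variable lies in $[1/2,3/2]$ with high probability. The scale's own probe is independent of the input rows, and the probe of level $i$ is independent of the rows released by that level. So, under (3), every estimate lies between one and nine times $x^T(C_t+\lambda I)^{-1}x$. In particular, (3) at time $t-1$ gives $\hat z_t\in[z_t,9z_t]$.

To prove (3), fix $t$ and put $y_h=(C_t+\lambda I)^{-1/2}a_h$ for $h\le t$. Then $\|y_h\|^2\le z_h$ and $\sum y_hy_h^T\preceq I$. Let $\xi_h$ indicate that row $h$ is appended. Consider the martingale $\sum_h(\xi_h/\pi_h-1)y_hy_h^T$, restricted to the steps at which the scale is active and $\hat z_h\ge z_h$. Its increments and its predictable variation have norm at most $1/(c_2L)$. By the matrix Freedman inequality [16], the martingale analogue of (2), its norm is at most $1/2$ with high probability. Induction on $t$ now gives (3), and hence (ii).

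The counters and $C_t$ only increase, so $\Psi_t$ decreases. At each step, $z_t/s_\lambda$ is at most the increase of $\ln s_\lambda$. Each scale therefore contributes at most $\ln(1+n)$ to the sum in (i). This proves (i).

A scale in the interval of (iii) exists because $\theta/\ell\le T/j\le\Gamma\theta$. We have
$$z_t\le\ln(1+g_t)=\ln\det(C_t+\lambda I)-\ln\det(C_{t-1}+\lambda I).$$
Hence the counter of this scale never exceeds
$$1+9\ln\det(I+C/\lambda)\le1+9j\ln(1+\ell\Gamma)+9\tau_j^2/\lambda\le40jL.$$
So the scale remains active, and (iii) follows.

For each scale the probabilities $\pi$ sum to $O(\ell L^2)$. Thus $F$ has $f=O(\ell L^2)$ rows with high probability. Maintain a Cholesky factor of $FF^T+\lambda I$ by bordering, and use
$$(F^TF+\lambda I)^{-1}=\lambda^{-1}\big(I-F^T(FF^T+\lambda I)^{-1}F\big).$$
An update of the factor, or one row of a probe, costs $O(df+f^2)$ flops. There are $f$ updates, which proves (iv). ∎

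**Lemma 3.** *With high probability, level $i<J$ sends $O(KL^2\ell^2/r_i)$ rows to level $i+1$.*

*Proof.* Give a row $x$ handled at time $t$ the weight $x^T\Psi_tx$. Let $W_i$ be the total weight released by level $i$. By Lemma 2, $W_0=O(L^2)$.

A level $i\ge1$ cannot release more weight than it receives. Indeed, an FD step conserves the Gram matrix, and the weight of buffered rows can only decrease with time.

Apply the scalar form of (2) to the weights, with $u=O(L)$ and $b=r_i/(K\ell^2)\le1/K$. This gives $\sqrt{W_{i+1}}\le\sqrt{W_i}+\sqrt{u/K}$. Since $J\sqrt{u/K}\le1$, every $W_i$ is $O(L^2)$.

The probabilities at level $i$ sum to at most $9K\ell^2W_i/r_i$. Another application of (2) bounds the number of rows sent. ∎

Let $G_i$, $H_i$ and $D_i$ be the Gram matrices of the rows received, kept and released by level $i$ before Step 2. Here $G_0=D_0=C$ and $H_0=0$. The sampling error of level $i$ is $E_i=G_{i+1}-D_i$. Since $G_i=H_i+D_i$,
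$$D_i\preceq G_i\preceq C+\sum_{h<i}E_h.\tag{4}$$
The Gram matrix of everything that reaches level $J$ is
$$\hat C=G_J+\sum_{i<J}H_i=C+\sum_{i<J}E_i.\tag{5}$$

**Lemma 4.** *Fix $1\le j\le\ell$, a number $T>0$, an orthogonal projection $P$ of rank at most $j$, and a positive definite matrix $N$ such that*
$$C\preceq N/r_0,\qquad N\succeq\frac T{2j}I,\qquad I-P\preceq2TN^{-1},\qquad\operatorname{tr}((I-P)C)\le T.$$
*Suppose that, with high probability, every computed score satisfies $\psi(x)\ge x^TN^{-1}x/(40jL)$. Then, with high probability,*
$$\pm(C-B^TB)\preceq\frac{\gamma j}{2\ell}N+\frac{\operatorname{tr}((I-P)C)+\gamma T/2}{\ell+1-j}\,I.$$

*Proof.* Write $\|X\|_N=\|N^{-1/2}XN^{-1/2}\|_2$, $\phi(X)=\operatorname{tr}((I-P)X)$ and $\eta=\gamma/(2J)$. We prove by induction on $i<J$ that
$$\|E_i\|_N\le\eta j/\ell,\qquad|\phi(E_i)|\le\eta T.\tag{6}$$

By (4) and the induction hypothesis, $\|D_i\|_N\le2$ and $\phi(D_i)\le\phi(G_i)\le2T$. We claim that
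$$\|D_i\|_N\le8j/r_i.\tag{7}$$
For $i=0$, this follows from $C\preceq N/r_0$. For $r_i<2j$, it follows from $\|D_i\|_N\le2$. In the remaining case, Lemma 1 gives
$$\|D_i\|_2\le\frac{2T}{r_i+1-j}\le\frac{4T}{r_i},$$
and $N\succeq TI/(2j)$ gives (7).

Whenever $p(x)<1$, the assumption on the scores gives
$$\frac{x^TN^{-1}x}{p(x)}\le b_i:=\frac{40jLr_i}{K\ell^2}.$$
Apply (2) to the vectors $N^{-1/2}x$, with $u=O(L)$. The factor $r_i$ in $b_i$ cancels the factor $1/r_i$ in (7), so
$$\|E_i\|_N\le\sqrt{16ub_ij/r_i}+ub_i=O\Big(\frac L{\sqrt K}+\frac{L^2}K\Big)\frac j\ell.$$

Next, if $p(x)<1$, then $x^T(I-P)x/p(x)\le2Tb_i\le80TL/K$, because $jr_i\le\ell^2$. The scalar form of (2) gives
$$|\phi(E_i)|=O\Big(\frac L{\sqrt K}+\frac{L^2}K\Big)T.$$
For large $c_1$, these two estimates prove (6).

By (5), $\|\hat C-C\|_N\le\gamma j/(2\ell)$ and $\phi(\hat C)\le\phi(C)+\gamma T/2$. Lemma 1 at level $J$ gives
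$$0\preceq\hat C-B^TB\preceq\frac{\phi(\hat C)}{\ell+1-j}\,I.$$
Adding the two errors proves the lemma. ∎

**Theorem 1.** *Let the rows of $A$ arrive in any fixed order, and let $\ell,\gamma,\beta,\theta,\Gamma$ be as above. Each of the following holds with probability at least $1-\beta$.*

*(a) With ridge scores, CaFD uses $\tilde O(\mathrm{nnz}(A)+\gamma^{-2}d\ell^2)$ flops and $\tilde O(d\ell)$ memory. For all $1\le k\le\ell$ and all $x\in\mathbb R^d$,*
$$\big|\|Ax\|^2-\|Bx\|^2\big|\le\frac{\gamma k}\ell\|Ax\|^2+\frac{(1+\gamma)\tau_k^2+\theta}{\ell+1-k}\|x\|^2.\tag{8}$$

*(b) With norm scores, CaFD uses $O(\mathrm{nnz}(A))+\tilde O(\gamma^{-2}d\ell^2)$ flops and $O(d\ell)$ memory, and*
$$\|A^TA-B^TB\|_2\le\frac{(1+\gamma)\|A\|_F^2+\theta}\ell.$$

*Proof.* A row sent to level $i+1$ accounts for $O(dr_i)$ flops of FD work and at most two scores. By Lemma 3, each level therefore costs $\tilde O(Kd\ell^2)$ flops. Steps 2 and 3 cost $O(d\ell^2)$. Scoring the input costs $O(\mathrm{nnz}(A))$ in (b), and is covered by Lemma 2(iv) in (a).

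For (a), take $j=k$ and $T=\tau_k^2+\theta$. Let $N=C+\lambda I$, with $\lambda$ from Lemma 2(iii), and let $P$ project onto the top $k$ right singular vectors of $A$. On the range of $I-P$, the eigenvalues of $N$ are at most $\tau_k^2+\lambda\le2T$. Together with Lemma 2, this verifies the hypotheses of Lemma 4. Since $k\lambda\le T$, that lemma gives
$$\pm(C-B^TB)\preceq\frac{\gamma k}{2\ell}C+\frac{\tau_k^2+\gamma T}{\ell+1-k}I,$$
which implies (8).

For (b), apply Lemma 4 with $j=1$, $P=0$, $T=\|A\|_F^2+\theta$ and $N=TI$. ∎

**Remark 1.** Suppose $A$ has integer entries bounded by $\mathrm{poly}(nd)$ and rank at least $2k$. The nonzero eigenvalues of $C$ then have product at least $1$, which gives $\tau_k^2\ge1/\|A\|_F^2$. Choosing $\theta=\gamma/\mathrm{poly}(nd)$ absorbs $\theta$ into $\gamma\tau_k^2$.

**Remark 2.** The sketch can be made unbiased. Each $E_i$ has mean zero, so $\mathbb E\hat C=C$. At level $J$, use reservoir sampling to retain one released block, chosen with probability $\delta/\sum\delta$. Multiply it by $\sqrt{\sum\delta/\delta}$ and append it to $B$. The result $B_+$ has at most $3\ell$ rows and satisfies $\mathbb EB_+^TB_+=A^TA$. The released Gram matrix and its estimate both lie between $0$ and $(\sum\delta)I$, so Theorem 1 also holds for $B_+$.

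The relative term in (8) disappears if a part of rank $O(k)$ is kept out of the sampling.

**Theorem 2.** *Given $1\le k<\ell$, and $\theta,\Gamma$ as above, a one-pass algorithm with $O(d\ell)$ memory computes a sketch $B$ with at most $6\ell$ rows. With probability at least $0.9$,*
$$\|A^TA-B^TB\|_2=O\big((\tau_k^2+\theta)/\ell\big),$$
*and the algorithm uses $O(k\,\mathrm{nnz}(A)+nk^2)+\tilde O(d\ell^2)$ flops.*

*Proof.* Cut the stream into blocks $A^{(b)}$. Close a block when it has $d$ rows or at least $kd$ nonzero entries.

For each block, let $Z_b$ be an orthonormal basis for the range of $A^{(b)}\Omega_b$, where $\Omega_b$ is a $d\times6k$ Gaussian matrix. Put
$$M_b=Z_b^TA^{(b)},\qquad R_b=A^{(b)}-Z_bM_b.$$
The stacked matrices $M$ and $R$ satisfy $C=M^TM+R^TR$.

Apply the range finder bounds [17, Theorems 10.7 and 10.8] with target rank $2k$ and oversampling $4k$. Integrating their tails gives
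$$\mathbb E\|R_b\|_F^2=O\big(\tau_{2k}(A^{(b)})^2\big),\qquad\mathbb E\|R_b\|_2^2=O\big(\sigma_{2k+1}(A^{(b)})^2+\tau_{2k}(A^{(b)})^2/k\big).$$
Also $k\,\sigma_{2k+1}(A^{(b)})^2\le\tau_k(A^{(b)})^2$ and $\sum_b\tau_k(A^{(b)})^2\le\tau_k^2$. By Markov's inequality, with probability at least $0.95$,
$$T:=\theta+\|R\|_F^2+k\|R\|_2^2=O(\tau_k^2+\theta).$$
Condition on all the $\Omega_b$. In the two cascades below, use $\gamma=1$ and $\beta=0.01$.

Feed $R$ to CaFD with norm scores and $r_0=k$. Lemma 4 applies to $R$ with $j=1$, $P=0$ and $N=TI$. It bounds the error by $2T/\ell$.

Feed $M$ to FD of size $2k$. Since $M^TM\preceq C$, Lemma 1 shows that the released rows have total squared norm at most $4k\sum\delta\le4\tau_k^2$. Feed these rows to a second CaFD, as in Theorem 1(b). Its error is at most $(8\tau_k^2+\theta)/\ell$.

Let $B$ consist of the two outputs and the buffer of the FD of size $2k$. The error bound follows.

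It remains to count flops. We do not form $R_b$. If $a$ is a row of $A^{(b)}$ and $z$ is the corresponding row of $Z_b$, the residual row has squared norm
$$\|a\|^2-2z^TM_ba+z^T(M_bM_b^T)z.$$
A block with $n_b$ rows thus costs $O(k\,\mathrm{nnz}(A^{(b)})+n_bk^2+dk^2)$ flops. This includes running FD on $M_b$ and scoring the rows it releases. There are at most $1+n/d+\mathrm{nnz}(A)/(kd)$ blocks.

By Lemma 3, only $\tilde O(\ell^2/k)$ rows of $R$ are sent to level $1$, and each is formed in $O(dk)$ flops. The remaining work of the two cascades is $\tilde O(d\ell^2)$. ∎

Table 1 compares the methods for $k\le\ell/2$ and a unit vector $x$. Constants and $\theta$ are omitted from the errors.

| Method | Flops | Memory | Error |
|---|---|---|---|
| FD [3] | $O(nd\ell)$ | $O(d\ell)$ | $\tau_k^2/\ell$, all $k$ |
| Sparse FD [6] | $\tilde O(\ell\,\mathrm{nnz}(A)+n\ell^2)$ | $O(d\ell)$ | $\tau_k^2/\ell$, all $k\le c\ell$ |
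| Huang [7] | $\tilde O(k\,\mathrm{nnz}(A)+nk^3+d\ell^3)$ | $O(d\ell)$ | $\tau_k^2/\ell$, given $k$ |
| Theorem 2 | $O(k\,\mathrm{nnz}(A)+nk^2)+\tilde O(d\ell^2)$ | $O(d\ell)$ | $\tau_k^2/\ell$, given $k$ |
| Theorem 1(a) | $\tilde O(\mathrm{nnz}(A)+d\ell^2)$ | $\tilde O(d\ell)$ | $(k\lVert Ax\rVert^2+\tau_k^2)/\ell$, all $k$ |

*Table 1: Flop counts with sketch size $O(\ell)$.*

## 4 A Lower Bound on Row Operations

A *row program of length $T$* starts from $v_1=a_1,\dots,v_n=a_n$. It forms $T$ further vectors, each a linear combination of two earlier ones. It then selects $\ell$ of the vectors and outputs any matrix $B$ whose rows lie in their span.

The indices and the real coefficients may depend on $A$ in any way. Finding them is free, and so is the final combination. A randomized algorithm is covered by fixing a successful run.

FD, SpEmb, SpFD and row sampling are all row programs. FD has length $O(n\ell)$ and SpEmb has length $n$. By Lemma 3, the algorithm of Theorem 1 has length $\tilde O(\ell^2)$ for constant $\gamma$. The algorithm of Theorem 2 has length $O(nk)+\tilde O(\ell^2)$.

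**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $1\le k\le\ell$, $\kappa\ge1$, $\alpha\ge0$ and $n\ge3$ satisfy $\ell\ln n\le cn$ and $\kappa\alpha n\le c\ell$. Then there is a matrix $A\in\mathbb R^{n\times n}$ on which every row program achieving*
$$\big|\|Ax\|^2-\|Bx\|^2\big|\le\alpha\|Ax\|^2+\frac{\kappa\tau_k^2}\ell\|x\|^2\quad\text{for all }x\tag{9}$$
*has length greater than $cnk/\ln n$.*

*Proof.* Put $\Delta=\kappa n/\ell\ge1$ and $w=\Delta/\sqrt c$. For a sign matrix $\Xi\in\{\pm1\}^{n\times k}$, let $P$ project onto its column space, and set
$$A=I+(w-1)P.$$
Then $\tau_k^2\le n$. Suppose that for every $\Xi$ some program of length $T=\lfloor cnk/\ln n\rfloor$ achieves (9). Shorter programs can be padded to this length.

Write the selected vectors as the rows of $SA$, with $S\in\mathbb R^{\ell\times n}$. Write $B=WSA$ and put $G=S^TW^TWS$. Since $A$ is symmetric and invertible, (9) gives
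$$\pm(G-I)\preceq N:=\alpha I+\Delta A^{-2}.$$
We have $\alpha\le c/\Delta$, so $\|N\|_2\le2\Delta$. Each column $\xi$ of $\Xi$ satisfies $\xi^TN\xi=(\alpha+\Delta/w^2)n\le2cn/\Delta$. Therefore
$$\|G\xi-\xi\|^2\le\|N\|_2\,\xi^TN\xi\le4cn.$$
It follows that $G\Xi$ agrees in sign with $\Xi$ in all but $4cnk$ positions. Moreover, $G\Xi=S^TZ$ for some $Z\in\mathbb R^{\ell\times k}$.

We now count the possible sign patterns of $S^TZ$. There are at most $(n+T)^{2T+\ell}$ choices of indices. For each choice, the $nk$ entries of $S^TZ$ are polynomials of degree at most $T+1$ in
$$v=2T+\ell k\le3cnk/\ln n$$
real variables.

By the theorem of Warren and Pollack–Roy [18, 19], $m\ge v$ polynomials of degree at most $D$ in $v$ variables realize at most $(8eDm/v)^v$ patterns in $\{-,0,+\}^m$. Since $T,nk\le n^2$, the total number of patterns is $n^{O(v)}=2^{O(c)nk}$.

Each pattern is within Hamming distance $4cnk$ of at most $2^{h(4c)nk}$ sign matrices, where $h$ is the binary entropy function. For small $c$, fewer than $2^{nk}$ sign matrices are covered. This is a contradiction. ∎

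For constant $\kappa$, two cases match Section 3.

- Let $\alpha=k/\ell$, with $k$ at most a small constant times $\ell/\ln\ell$, and take $n=\lfloor c\ell^2/(\kappa k)\rfloor$. Then $\Omega(\ell^2/\log\ell)$ operations are necessary, which matches Theorem 1(a).
- Let $\alpha=0$. Then $\Omega(nk/\log n)$ operations are necessary. Together with the first case, this matches Theorem 2. In particular, no row program attains the purely additive FD bound for all $k\le\ell/2$ with $\tilde O(n+\ell^2)$ operations in general.

On these inputs we may take $\theta=1$ and $\Gamma=\mathrm{poly}(n)$, so the tolerance does not affect the comparison.

## 5 Applications in Low Rank Approximation

Bound (8) gives relative-error approximations for every rank. Across a spectral gap, it also gives an excess error of second order in $1/\ell$. By contrast, the usual bound for a Gaussian sketch has relative excess $k/(\ell-k-1)$, whatever the gap is [17].

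**Corollary 1.** *Suppose (8) holds and $1\le k\le\ell/2$. Let $Q$ project onto the top $k$ right singular vectors of $B$. Let $\sigma_i$ be the singular values of $A$, and put $T=\tau_k^2+\theta$. Then*
$$\|A-AQ\|_F^2\le\tau_k^2+\frac{20k}\ell T,\qquad\|A-AQ\|_2^2\le\Big(1+\frac{4k}\ell\Big)\sigma_{k+1}^2+\frac{16}\ell T.$$
*If in addition $\sigma_k>0$ and $\sigma_k^2\ge2\sigma_{k+1}^2$, then*
$$\|A-AQ\|_F^2\le\tau_k^2+\frac{160k}{\ell^2}\Big(k+\frac{4T}{\sigma_k^2}\Big)T.$$

*Proof.* Put $\alpha=k/\ell\le1/2$, $\Delta=4T/\ell$, $E=C-B^TB$ and $N=\alpha C+\Delta I$. By (8), $\pm E\preceq N$. Let $P$ project onto the top $k$ right singular vectors of $A$. Since $Q$ is optimal for $B$,
$$X:=\|A-AQ\|_F^2-\tau_k^2=\operatorname{tr}((P-Q)C)\le\operatorname{tr}((P-Q)E).\tag{10}$$

Let $\Pi$ project onto the sum of the ranges of $P$ and $Q$. Then $P-Q=(\Pi-Q)-(\Pi-P)$. These two projections have rank at most $k$ and are dominated by $I-Q$ and $I-P$ respectively. Hence
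$$X\le\alpha(X+2\tau_k^2)+2k\Delta,$$
which gives the first bound.

For a unit vector $x$ with $Qx=0$,
$$(1-\alpha)\|Ax\|^2\le\sigma_{k+1}(B)^2+\Delta\le(1+\alpha)\sigma_{k+1}^2+2\Delta.$$
This gives the second bound.

For the third bound, put $\varepsilon=\alpha+\Delta/\sigma_k^2$. We must show $X\le160\varepsilon kT/\ell$. If $\varepsilon>1/8$, this follows from the first bound, so assume $\varepsilon\le1/8$. With $\bar P=I-P$, define
$$a=\operatorname{tr}(CP(I-Q)P),\qquad b=\operatorname{tr}(C\bar PQ\bar P),\qquad s=\operatorname{tr}(P(I-Q))=\operatorname{tr}(\bar PQ).$$
Then $X=a-b$, $a\ge\sigma_k^2s$ and $b\le\sigma_{k+1}^2s\le a/2$. So $a\le2X$.

Insert into (10) the decomposition
$$P-Q=P(I-Q)P-\bar PQ\bar P+P(I-Q)\bar P+\bar P(I-Q)P.$$
Each of the first two terms contributes at most $\alpha a+\Delta s\le\varepsilon a$.

For the other two, write $E=N^{1/2}UN^{1/2}$ with $\|U\|_2\le1$. The matrix $N^{1/2}P(I-Q)$ has rank at most $k$ and squared Frobenius norm at most $\varepsilon a$. The top $k$ squared singular values of $\bar PN^{1/2}$ sum to at most $\rho:=\alpha\tau_k^2+k\Delta\le5kT/\ell$. By von Neumann's trace inequality, each of these terms contributes at most $\sqrt{\varepsilon a\rho}$.

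Thus $X\le4\varepsilon X+2\sqrt{2\varepsilon X\rho}$, and so $X\le32\varepsilon\rho\le160\varepsilon kT/\ell$. ∎

## 6 Concluding Remarks

Alternating FD with sampling at geometrically growing sizes gives the $1/\ell$ error rate of FD for the flop count of one sparse embedding and one factorization, up to logarithmic factors. The price is the relative term in (8). Theorem 3 shows that a row program cannot remove this term at the same cost.

Three questions remain open.

- The powers of $L$ have not been optimized. We do not know whether (8) can be achieved with $O(\mathrm{nnz}(A)+d\ell^2)$ flops and $O(d\ell)$ memory.
- Theorem 3 counts operations on whole rows. It does not cover fast matrix multiplication, which treats different columns differently and can lower the exponents of the earlier methods in Table 1.
- The analysis assumes exact arithmetic, and we report no experiments. The version with norm scores needs only standard FD steps and coin tosses, so it is the natural one to study numerically.
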